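# Shuffling Breaks Cancellation: A Near-Linear Lower Bound on Check-Out Rank in Library-Based Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

LEAN is a federated fine-tuning method in which each participant trains $r$ rank-1 pairs drawn at random from a shared library. One would expect a small $r$ to suffice whenever the task has a low-rank solution. We show that it does not. For every fixed $\epsilon>0$ and all large $d$, we construct a classification task for a $d\times d$ layer, with one-hot inputs, that is solved by an adapter of rank $(\log d)^{O(1/\epsilon^2)}$. On this task, a uniform check-out of $r\le d^{1-\epsilon}$ pairs from any library of at least $2r$ pairs has expected loss at least $1-o(1)$ times that of the unadapted model. This holds for every nonnegative convex margin loss, with no bound on the norms of the pairs. The exponent is optimal, since $O(d)$ pairs suffice for every task of this form. For smooth Lipschitz losses that penalize overconfidence, the long-run average gain of the deployed model is also $o(1)$, under synchronous LEAN with decaying steps and no proximal term. For the squared loss, a task of constant rank already requires $r>d^{1/2-\epsilon}$.

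## 1 Introduction

Low-rank adaptation (LoRA) [2] rests on the premise that fine-tuning tasks have low-rank solutions. Hu, Ding, Tang and Jermaine [1] bring it to federated learning through LEAN, a method with three defining features:

- **A library.** The server stores $L$ rank-1 basis pairs and deploys their mean.
- **Small check-outs.** A participant receives $r<L$ pairs and trains them as a rank-$r$ adapter.
- **Shuffling.** Pairs are redrawn at every check-out, so a pair does not keep the companions it was trained with.

The convergence theorem of [1] bounds the average squared gradient up to a noise floor, which its authors regard as pessimistic. A natural improvement would make the floor small once $r$ is well above the rank of a good adapter. Libraries do achieve small error in that regime when every entry of a low-rank target is observed (Section 4.2). We ask: *if an adapter of low rank solves a task, how many pairs must a check-out contain?*

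In the worst case, low rank is of almost no help. The rank-1 terms of an adapter can be individually enormous and cancel on every example. A random subset of a library cannot preserve such cancellation. We construct a low-rank task on which any sum of at most $d^{1-\epsilon}$ terms must rely on it.

Our contributions are:

- We give a task of polylogarithmic rank on which uniform check-outs of rank $r\le d^{1-\epsilon}$, from any library with $L\ge2r$, gain almost nothing under any nonnegative convex margin loss (Theorem 5.1). Rank $O(d)$ always suffices for such tasks (Proposition 4.2).
- For losses such as the label-smoothed logistic loss, we show that the noise floor of synchronous LEAN on this task is essentially the full squared gradient of the unadapted model (Theorem 5.2).
- For the squared loss, we prove a lower bound of $d^{1/2-\epsilon}$ on a task of constant rank. The same construction gives matrices of constant sign-rank with discrepancy $d^{-1/2+\epsilon}$, where the exponent $1/2$ is optimal (Theorem 5.3).

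## 2 Related Work

Drawing pairs from a library is a form of dropout. For matrix factorization and two-layer linear networks with the squared loss, dropout acts as a squared nuclear-norm penalty [3, 4]. A weighted version holds for matrix completion under product sampling [5]. In those settings the rank of the target controls the bias. Our tasks are observed on a non-product set, where this control fails.

Dropout and subnetwork training are known to be biased on particular problems [6, 7]. The per-round lower bound for federated LoRA in [8] uses targets of full rank. Recent work [9] studies the optimal dropout loss of fixed tensors as the dropout rate tends to zero, in connection with border rank. To our knowledge, no earlier result gives an exponential gap between adapter rank and check-out rank with one-hot inputs.

The closest lower bounds come from communication complexity. Buhrman, Vereshchagin and de Wolf [10] and Sherstov [11] found sign matrices with small sign-rank and very small discrepancy. Hatami, Hosseini and Lovett [12] obtained sign-rank 3 with discrepancy $d^{-c}$ for a fixed $c<1/2$. Theorem 5.3 brings the exponent arbitrarily close to $1/2$, at the price of a larger constant rank.

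Small discrepancy alone does not imply Theorem 5.1. The matrix of [10] is the sign of a sum of $\log_2 d$ rank-1 terms with geometrically growing weights, and its signs survive constant-factor changes to those weights. Our proof must therefore handle libraries whose pairs have very different scales.

We borrow several ideas. Concentrating a hard distribution near a decision boundary appears in [11, 12, 13]. Our rescaling step is a capped version of Sinkhorn scaling [14]. It plays the role that isotropic position plays in Forster's theorem [15], and that discarding a few rows and columns plays in the lower bounds of [16, 17].

## 3 Background: Margins, Libraries, LEAN

We take the frozen weight to be zero and write $\Delta$ for the adapter. Each example $x$ has a *margin* $m_x(\Delta)$ that is linear in $\Delta$. For a convex loss $\ell:\mathbb R\to[0,\infty)$, the objective is $f(\Delta)=\mathbb E_x\,\ell(m_x(\Delta))$. Thus $f(0)=\ell(0)$. Participant $n$ has an objective $f_n$ of the same form, and $f=\frac1N\sum_n f_n$.

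A library consists of matrices $w_k=b_ka_k^T$ for $k\in[L]$. The adapter of a check-out $S$, with $|S|=r$, and the deployed adapter are
$$\Delta_S=\frac1r\sum_{k\in S}w_k,\qquad \bar\Delta=\frac1L\sum_{k=1}^L w_k .$$
The *check-out loss* of the library is $F=\mathbb E_S f(\Delta_S)$, with $S$ uniform.

*Synchronous LEAN* is the version analyzed in [1]. It has $L=Nr$ and no proximal term. In round $t$ the library is partitioned uniformly at random among the participants. Participant $n$, holding $S$, then makes $E$ simultaneous updates
$$b_k\leftarrow b_k-\frac{\eta_t}{r}\nabla f_n(\Delta_S)\,a_k,\qquad a_k\leftarrow a_k-\frac{\eta_t}{r}\nabla f_n(\Delta_S)^Tb_k\qquad(k\in S).$$
So $F$ is the expected loss at the start of local training. For $E=1$, LEAN is stochastic gradient descent on $F$.

**Entry tasks.** An *entry task* is given by a matrix $A\in\{0,\pm1\}^{d\times d}$ with support $\Omega$. An example is a uniform element $(i,j)\in\Omega$, stating that output $i$ has label $A_{ij}$ on input $e_j$. Its margin is $A_{ij}\Delta_{ij}$. These tasks are trivial for full fine-tuning: if $\ell'(0)<0$, one gradient step from zero gives every example the same positive margin.

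## 4 LEAN Revisited

### 4.1 Shuffling Can Destroy a Good Adapter

**A harder archipelago.** The motivating example of [1] classifies three well-separated bird species. Suppose instead that each of three islands hosts two species that are hard to tell apart.

Let $\theta_1,\theta_2,\theta_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$, indexed modulo 3. Put $z_i=\theta_i+\theta_{i+1}$ and $y_i=\theta_i-\theta_{i+1}$. Island $i$ has a bird of species $i$ at $z_i+\gamma y_i$ and a bird of species $i+1$ at $z_i-\gamma y_i$, where $\gamma>0$. The rank-2 adapter with rows $\lambda\theta_i$ has softmax cross-entropy tending to zero as $\lambda\to\infty$.

**Proposition 4.1.** *On these six birds, every library with $L\ge 2r$ has check-out cross-entropy at least $(1-O(\gamma\sqrt r))\ln 2$.*

This example shows the mechanism, but it relies on nearly identical inputs with different labels. Entry tasks remove that difficulty.

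### 4.2 When a Library Suffices

**Proposition 4.2.** *Let $M=\sum_{k=1}^R w_k$, where each $w_k$ has rank at most 1. For every $L\ge r$, some library of size $L$ satisfies*
$$\mathbb E_{S,x}\big(m_x(\Delta_S)-m_x(M)\big)^2\le\frac Rr\,\mathbb E_x\sum_{k=1}^R m_x(w_k)^2 .$$

*Proof.* Draw each library element independently and uniformly from $Rw_1,\dots,Rw_R$. Then $m_x(\Delta_S)$ is a mean of $r$ independent unbiased estimates of $m_x(M)$, each with second moment $R\sum_k m_x(w_k)^2$. The bound holds on average over libraries, and hence for one of them. ∎

Two cases are relevant.

- If an entry task is fully observed, the singular value decomposition of $M$ gives the bound $\frac{\operatorname{rank}M}{r}\,\mathbb E_x m_x(M)^2$. A library then needs only a constant factor more rank than LoRA.
- For any entry task, splitting $A$ into its $d$ rows gives $\mathbb E(m_x(\Delta_S)-1)^2\le d/r$. So $r=O(d)$ always reaches any fixed accuracy, although such a check-out is as large as the full matrix.

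We now show that the second bound is essentially the best possible, even for low-rank tasks.

## 5 Limits of Library-Based Adaptation

Fix $\epsilon\in(0,1/2)$, let $d$ be sufficiently large in terms of $\epsilon$, and put $\delta=d^{-\epsilon/20}$. An adapter *solves* an entry task if all its margins lie in $[1-\delta,1+\delta]$.

### 5.1 A Lower Bound for Every Library

Give each row and column a Gaussian latent vector of low dimension. We observe an entry only if the latent inner product falls in one of a few thin shells near zero, and the shell determines the label. A polynomial of constant degree in the inner product reproduces the labels, which gives a low-rank adapter. The shells are placed so that the labels are orthogonal to all polynomials of lower degree. This makes them look random to rank-1 matrices.

**Theorem 5.1.** *There is a $d\times d$ entry task, solved by an adapter of rank $(\log d)^{O(1/\epsilon^2)}$, with the following property. For every $r\le d^{1-\epsilon}$, every library with $L\ge2r$, and every convex $\ell:\mathbb R\to[0,\infty)$,*
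$$F\ge(1-\delta)f(0).$$

The theorem covers every library, however it was trained. The condition $L\ge 2r$ holds in synchronous LEAN as soon as there are two participants. With one participant, LEAN is LoRA.

### 5.2 The Deployed Model

The deployed adapter can have full rank, so it might be good even when the check-outs are poor. We rule this out for losses that penalize overconfidence. An example is the label-smoothed logistic loss $(1-\alpha)\ln(1+e^{-m})+\alpha\ln(1+e^{m})$ with $0<\alpha<1/2$. It meets the smoothness and bounded-gradient assumptions of [1].

**Theorem 5.2.** *Let $\ell\ge0$ be convex, with $\ell'$ Lipschitz, $|\ell'|\le G$, $\ell'(0)<0$, and $\ell(m)\to\infty$ as $m\to+\infty$. Split the task of Theorem 5.1 among $N\ge2$ participants in any way with $f=\frac1N\sum_n f_n$. Run synchronous LEAN with $r\le d^{1-\epsilon}$, any $E\ge1$, any initialization with finite second moments, and $\eta_t=\eta_0/\sqrt{t+1}$ with $0<\eta_0\le r/(6EG)$. Then, for a constant $C$ depending only on $\ell$,*
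$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E f(\bar\Delta_t)\ge f(0)-C\delta,$$
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\Delta_t)\|_F^2\ge(1-C\sqrt\delta)\,\|\nabla f(0)\|_F^2 .$$

In contrast, a multiple of the low-rank adapter has loss $\min\ell+O(\delta)$.

### 5.3 Tasks of Constant Rank

The *sign-rank* of $Y\in\{\pm1\}^{d\times d}$ is the least rank of a real matrix with sign pattern $Y$. Its *discrepancy* is the minimum, over distributions on entries, of $\max_{b,a\in\{\pm1\}^d}|\mathbb E\,Y_{ij}b_ia_j|$. Choosing $b$ at random and applying Khintchine's inequality shows that the discrepancy is always at least $1/\sqrt{3d}$.

**Theorem 5.3.** *There is a $d\times d$ entry task, solved by an adapter $M$ of rank $2^{O(1/\epsilon^2)}$, with the following property. Let $\ell(m)=(1-m)^2$, $r\le d^{1/2-\epsilon}$ and $L\ge2r$. Then every library has $F\ge1-\delta$, and every library with $F\le1$ has $f(\bar\Delta)\ge1-\delta$. Moreover, the sign pattern of $M$ has discrepancy at most $d^{-1/2+\epsilon}$.*

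The condition $F\le1$ holds at every stationary point of $F$, because $F$ is convex in a common scalar multiplying all the $b_k$.

## 6 Limitations

The results are asymptotic, with large constants, and make no prediction about the benchmarks of [1]. The low-rank adapters have very large entries outside $\Omega$, and we do not claim that LoRA training finds them. We bound convex losses rather than classification error. Check-outs are uniform, so routing pairs according to a participant's data is not covered.

Theorem 5.2 concerns the adapter that LEAN deploys, without further rescaling. It does not cover the unsmoothed logistic loss. Under that loss, a library made of large multiples of the rows of $A$ has $F\le f(0)$ and an excellent mean.

We do not know whether an entry task of constant rank can force polynomial check-out rank under every convex loss.

## 7 Conclusion

A library can imitate a low-rank adapter when the adapter's terms do not cancel. In general it cannot, and a task of polylogarithmic rank may require check-outs of rank $d^{1-\epsilon}$. A guarantee for LEAN with small check-outs must therefore assume more than the existence of a low-rank solution.

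## A Proof of the Lower Bounds

### A.1 Notation

Put
$$\kappa=\epsilon/16,\qquad h=d^{-\kappa},\qquad s=\lceil h^{-12}\rceil .$$
Then $d^{1-\epsilon}=h^{16}d$ and $h=o(\delta)$. Let $q$ be the least even integer with $q\ge7/\kappa$, and let $K=\lceil q/\kappa\rceil=O(1/\epsilon^2)$. In Section A.4, constants may depend on $\epsilon$. We write $z_+=\max(z,0)$ and $A(I,J)=\sum_{i\in I,j\in J}A_{ij}$.

We use three standard inequalities.

- **Khintchine.** For independent uniform signs $\xi_l$, $\mathbb E|\sum_l\xi_lz_l|\ge\|z\|_2/\sqrt3$.
- **Gaussian concentration.** If $Y$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(Y\le\mathbb EY-y)\le e^{-y^2/(2\Lambda^2)}$.
- **Bernstein.** For independent standard Gaussian $u,u'\in\mathbb R^D$ and $0<\mu\le1$, each of $|\langle u,u'\rangle/D|$ and $|\,\|u\|_2^2/D-1|$ exceeds $\mu$ with probability at most $2e^{-cD\mu^2}$, where $c>0$ is absolute.

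### A.2 Drift and Spread Lemmas

The first lemma says that a random half of a sum cannot cancel reliably.

**Lemma A.1.** *Let $z\in\mathbb R^{2r}$ and let $S$ be a uniform $r$-subset of $[2r]$. Then $\mathbb E|\sum_{k\in S}z_k|\ge\|z\|_2/6$.*

*Proof.* Let $Z=\sum_{k\in S}z_k$, let $\bar z$ be the mean of $z$, and let $v=\sum_k(z_k-\bar z)^2$. Generate $S$ by drawing a uniform perfect matching $\{k_l,k_l'\}_{l\le r}$ and keeping a random member of each matched couple. Then
$$Z=r\bar z+\tfrac12\sum_l\xi_l\,(z_{k_l}-z_{k_l'}).$$
The quantity $V=\sum_l(z_{k_l}-z_{k_l'})^2$ satisfies $V\le2v$ and $\mathbb EV=\frac{2r}{2r-1}v\ge v$. Hence $\mathbb E\sqrt V\ge\sqrt{v/2}$.

Adding a constant to a symmetric random variable cannot decrease its mean absolute value. So Khintchine's inequality gives $\mathbb E|Z|\ge\sqrt{v/24}$. Also $\mathbb E|Z|\ge r|\bar z|$. Therefore $\|z\|_2^2=v+2r\bar z^2\le26(\mathbb E|Z|)^2$. ∎

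Given pairs $w_1,\dots,w_{2r}$, define their *spread* on an example $x$ as $\sigma_x=(\sum_k m_x(w_k)^2)^{1/2}$. The next lemma reduces the lower bound to showing that their drift, meaning their total margin, is small compared with their spread after a mild reweighting of the examples.

**Lemma A.2.** *Let $\zeta>0$. Suppose that for any $2r$ pairs whose vectors have no zero coordinates, there are weights $\nu_x\in[0,1]$ with*
$$\mathbb E_x\nu_x\ge1-\zeta,\qquad \mathbb E_x\Big[\nu_x\sum_k m_x(w_k)\Big]\le\zeta\,\mathbb E_x[\nu_x\sigma_x].$$
*Then $F\ge(1-13\zeta)\ell(0)$ for every library with $L\ge2r$ and every convex $\ell\ge0$.*

*Proof.* We may assume $\zeta\le1/6$ and $\ell(0)>0$. First consider the hinge loss $(1-m)_+$. By continuity, we may assume that no coordinate in the library is zero.

Draw $S$ by first drawing $2r$ pairs and then a uniform half of them. Condition on the $2r$ pairs and take their weights $\nu$. Write $m=m_x(\Delta_S)$, $H=\mathbb E(1-m)_+$ and $U=\mathbb E[\nu m]$.

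We have $\mathbb E_Sm=\frac1{2r}\sum_km_x(w_k)$, and Lemma A.1 gives $\mathbb E_S|m|\ge\sigma_x/(6r)$. Since $|m|=m+2(-m)_+$,
$$U\le3\zeta\,\mathbb E[\nu|m|]\le3\zeta(U+2H).$$
Thus $U\le12\zeta H$. It follows that
$$H\ge\mathbb E[\nu(1-m)]\ge1-\zeta-12\zeta H,$$
so $H\ge1-13\zeta$. Averaging over the $2r$ pairs proves the claim for the hinge loss.

For general $\ell$, let $-g$ be a subgradient at $0$. Then $\ell(m)\ge\ell(0)\,(1-gm/\ell(0))_+$. Apply the hinge case to the library multiplied by $g/\ell(0)$. ∎

*Proof of Proposition 4.1.* Let $c_i=e_i-e_{i+1}$. Give the two birds on island $i$ the margins $\pm c_i^T\Delta(z_i\pm\gamma y_i)$. The cross-entropy of a bird with margin $m$ is at least $\ln(1+e^{-m})$.

Fix $w=ba^T$, and put $P=\max_i|c_i^Tb|\cdot\max_i|z_i^Ta|$. Since $y_i=z_{i-1}-z_{i+1}$, the mean margin of $w$ is at most $2\gamma P$.

Among three numbers that sum to zero, two have at least half the largest absolute value. This applies both to the $c_i^Tb$ and to the $z_i^Ta$. So some $i$ has $|c_i^Tb|\,|z_i^Ta|\ge P/4$, and the mean absolute margin of $w$ is at least $P/12$.

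Hence $\mathbb E_xm_x(w)\le24\gamma\,\mathbb E_x|m_x(w)|$. Summing over $2r$ pairs and using Cauchy–Schwarz, Lemma A.2 applies with $\nu\equiv1$ and $\zeta=24\gamma\sqrt{2r}$. ∎

### A.3 Balancing Lemma

This lemma handles pairs of arbitrary scales. Shrinking a few coordinates makes all the vectors spread out at once.

**Lemma A.3.** *Let $a_1,\dots,a_R\in\mathbb R^d$ have no zero coordinates, and suppose $Rs<d$. There is $\beta\in(0,1]^d$, equal to $1$ in all but at most $Rs$ coordinates, such that the vectors $\tilde a_k=(\beta_ja_{kj})_j$ satisfy*
$$\sum_{k=1}^R\frac{\tilde a_{kj}^2}{\|\tilde a_k\|_2^2}\le\frac1s\qquad\text{for every }j. \tag{1}$$

*Proof.* On $(-\infty,0]^d$, consider
$$\Phi(y)=\frac1s\sum_jy_j-\sum_k\ln\sum_je^{y_j}a_{kj}^2 .$$
Each logarithm is at least $\frac1d\sum_jy_j+\ln\min_ja_{kj}^2$. Hence $\Phi(y)\le(\frac1s-\frac Rd)\sum_jy_j+\text{const}$, and $\Phi$ attains its maximum at some $y$.

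Set $\beta_j=e^{y_j/2}$, and let $\lambda_j$ denote the left side of (1). At the maximum, $\partial_j\Phi=1/s-\lambda_j\ge0$, with equality whenever $y_j<0$. Since $\sum_j\lambda_j=R$, at most $Rs$ coordinates have $y_j<0$. ∎

### A.4 Construction of the Task

Let $p$ be twice the Chebyshev polynomial of degree $K$. Each of the equations $p=1$ and $p=-1$ has $K$ distinct roots in $(-1,1)$. Define
$$\phi(y)=\begin{cases}p(z)&\text{if }|y-hz|\le h^2\text{ for some }z\text{ with }p(z)=\pm1,\\0&\text{otherwise.}\end{cases}$$
For large $d$, these $2K$ intervals are disjoint and lie in $[-h,h]$.

The polynomials $p-1$ and $p+1$ differ only in their constant terms. By Newton's identities, their roots have equal power sums up to degree $K-1$. Consequently
$$\int\phi(y)Q(y)\,dy=0\qquad\text{for every polynomial }Q\text{ of degree less than }K. \tag{2}$$

Let $u_1,\dots,u_d,v_1,\dots,v_d$ be independent standard Gaussian vectors in $\mathbb R^D$. Put
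$$g_{ij}=\langle u_i,v_j\rangle/\sqrt D,\qquad A_{ij}=\phi(g_{ij}),\qquad M_{ij}=p(g_{ij}/h).$$

**Lemma A.4.** *Let $D=q+4K$ or $D=\lceil\ln^{14}d\rceil$. With probability $1-o(1)$:*

*(a) $\operatorname{rank}M\le\binom{D+K}{K}$, and $A_{ij}M_{ij}=1+O(h)$ on $\Omega$.*

*(b) $|\Omega|\ge h^3d^2$.*

*(c) For all $b,a\in\mathbb R^d$, $\ |b^TAa|\le h^{-2}\big(\|b\|_1\|a\|_2+\|b\|_2\|a\|_1\big)$.*

*(d) If $D=\lceil\ln^{14}d\rceil$, every $s\times s$ submatrix contains at least $h^3s^2$ elements of $\Omega$.*

*Proof.* **Part (a).** Each column of $M$ is a polynomial of degree $K$ evaluated at the points $u_i$. Such polynomials form a space of dimension $\binom{D+K}{K}$. On $\Omega$, the number $g_{ij}/h$ is within $h$ of a point where $p=A_{ij}$.

**Part (b).** With probability bounded below, $\|u_i\|_2^2/D\in[1/2,2]$. In that case the conditional density of $g_{ij}$ is bounded below on $[-h,h]$. Hence $\mathbb E|\Omega|\ge ch^2d^2$ for a constant $c>0$. Two entries in different rows and different columns are independent, so $\operatorname{Var}|\Omega|\le2d^3$. Chebyshev's inequality gives (b).

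**Two auxiliary facts.** Let $X_1,\dots,X_d\in[-2,2]$ be random variables. Suppose that the conditional mean of each one, given any $q-1$ of the others, is at most $d^{-q/2}$ in absolute value. Then for every nonempty $I\subseteq[d]$,
$$\mathbb P\Big(\Big|\sum_{i\in I}X_i\Big|>h^{-1}\sqrt{|I|}\Big)\le d^{-6}. \tag{3}$$
To prove this, expand the $q$-th moment. There are $O(|I|^{q/2})$ terms in which no index occurs exactly once. Each of the other terms is $O(d^{-q/2})$, and there are at most $|I|^{q/2}d^{q/2}$ of them. So the moment is $O(|I|^{q/2})$, and Markov's inequality bounds the probability by $O(h^q)=O(d^{-7})$.

Next, condition on the $u_i$, so that the columns are independent. Suppose that for each nonempty $I$, a column is "bad for $I$" with probability at most $d^{-5}$. Then with probability $1-o(1)$,
$$\text{every nonempty }I\text{ has fewer than }|I|/2\text{ bad columns.} \tag{4}$$
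Indeed, a given $I$ fails with probability at most $(d\cdot d^{-5})^{\lceil|I|/2\rceil}\le d^{-2|I|}$, and there are at most $d^{|I|}$ sets of each size.

**Part (c).** With probability $1-o(1)$, each $u_i$ is at distance at least $\sqrt{hD}$ from the span of any $q-1$ others. The failure probability is at most
$$d^q\big(\sqrt{hD}\big)^{D-q+1}\le d^qh^{4K/3}=o(1).$$
Fix such vectors $u_i$ and a column $j$. Given $q-1$ other coordinates of $(g_{ij})_i$, the variable $g_{ij}$ is Gaussian with variance at least $h$. The $K$-th derivative of its density is therefore $O(h^{-(K+1)/2})$.

Expand this density by Taylor's theorem on $[-h,h]$ and apply (2). The conditional mean of $A_{ij}$ is then $O(h^{(K+1)/2})$ in absolute value, which is at most $d^{-q/2}$ for large $d$.

Call $j$ bad for $I$ if $|A(I,\{j\})|>h^{-1}\sqrt{|I|}$. By (3), statement (4) holds with probability $1-o(1)$. By symmetry, so does the statement with rows and columns exchanged. We claim that together they imply
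$$|A(I,J)|\le4h^{-1}\max(|I|,|J|)\sqrt{\min(|I|,|J|)}\qquad\text{for all }I,J. \tag{5}$$
We use induction on $|I|+|J|$. The claim is trivial if either set is empty, so suppose without loss of generality that $1\le|I|\le|J|$. Let $J'\subseteq J$ consist of the columns that are bad for $I$, so that $|J'|<|I|/2$. Then
$$|A(I,J)|\le h^{-1}|J|\sqrt{|I|}+|A(I,J')|\le(1+2\sqrt2)\,h^{-1}|J|\sqrt{|I|},$$
which proves (5).

For nonnegative vectors $b$ and $a$,
$$b^TAa=\int_0^\infty\!\!\int_0^\infty A(\{b>y\},\{a>y'\})\,dy\,dy'.$$
We have $\int_0^\infty|\{b>y\}|\,dy=\|b\|_1$. Writing $a_{(1)}\ge a_{(2)}\ge\cdots$ for the sorted coordinates, we also have
$$\int_0^\infty\sqrt{|\{a>y\}|}\,dy=\sum_la_{(l)}\big(\sqrt l-\sqrt{l-1}\big)\le\|a\|_2\sqrt{1+\ln d}.$$
Split general vectors into positive and negative parts. Then (5) gives (c) with the factor $16h^{-1}\sqrt{1+\ln d}\le h^{-2}$.

**Part (d).** Let $\mu=\ln^{-6}d$. By Bernstein's inequality, with probability $1-o(1)$ the matrix $(\langle u_i,u_{i'}\rangle/D)_{i,i'}$ is entrywise within $\mu$ of the identity. Fix such vectors $u_i$, a set $I$ of $s$ rows, and a column $j$. Write $g_i=g_{ij}$. The conditional variance of $g_i$, given $q-1$ others, is now at least $1-q\mu\ge1/2$.

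We split $|\phi|$ into low and high frequencies. Let $\omega=\int|\phi|=4Kh^2$. Fix a real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $\psi_0$ be the convolution of $|\phi|$ with $y\mapsto(\ln d)\,\chi(y\ln d)$, and let $\psi_1=|\phi|-\psi_0$. Then
$$\|\psi_0\|_\infty=O(\omega\ln d)\le1,\qquad\|\psi_0'\|_\infty=O(\omega\ln^2d).$$

The Fourier transform of $\psi_1$ is bounded and vanishes on $[-\ln d,\ln d]$. By Fourier inversion, the mean of $\psi_1$ under any Gaussian of variance at least $1/2$ has absolute value $O(e^{-(\ln d)^2/4})\le d^{-q/2}$. So (3) gives, with probability at least $1-d^{-6}$,
$$\Big|\frac1s\sum_{i\in I}\psi_1(g_i)\Big|\le h^{-1}s^{-1/2}\le h^5 .$$

Now let $Y=\frac1s\sum_{i\in I}\psi_0(g_i)$. The density of each $g_i$ is at least $1/3$ on $[-h,h]$. Hence $\mathbb EY\ge\omega/3-d^{-q/2}\ge\omega/4$. As a function of $v_j$,
$$\|\nabla Y\|_2^2\le\|\psi_0'\|_\infty^2\,(1/s+\mu)=O(\omega^2/\ln^2d).$$
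Gaussian concentration gives $Y\ge\omega/8$ with probability at least $1-d^{-6}$.

For large $d$, we have $\omega/8-h^5\ge2h^3$. So column $j$ has fewer than $2h^3s$ nonzero entries in the rows $I$ with probability at most $d^{-5}$. By (4), every set of $s$ rows has fewer than $s/2$ such columns. This proves (d). ∎

### A.5 Proof of Theorem 5.1

Take $A$ and $M$ from Lemma A.4 with $D=\lceil\ln^{14}d\rceil$. By part (a), $M$ solves the task and has rank $(\log d)^{O(1/\epsilon^2)}$. We verify the hypothesis of Lemma A.2 with $\zeta=8h$.

Fix $2r$ pairs with no zero coordinates. We have $2rs\le4h^4d<d$. Apply Lemma A.3 to the vectors $b_k$, obtaining row weights $\alpha$. Apply it again to the vectors $a_k$, obtaining column weights $\beta$. Put $\nu_{ij}=\alpha_i\beta_j$.

At most $4rsd$ entries have $\nu_{ij}\ne1$. By part (b),
$$\mathbb E\nu\ge1-\frac{4rsd}{h^3d^2}\ge1-8h .$$
In terms of the rescaled vectors $\tilde b_k$ and $\tilde a_k$,
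$$\sum_{(i,j)\in\Omega}\nu_{ij}\sum_km_{ij}(w_k)=\sum_k\tilde b_k^TA\tilde a_k,\qquad\nu_{ij}\sigma_{ij}=\Big(\sum_k\tilde b_{ki}^2\tilde a_{kj}^2\Big)^{1/2}.$$

For each $k$, consider the probability vectors
$$\Big(\frac{|\tilde b_{ki}|}{\|\tilde b_k\|_1}\Big)_i\qquad\text{and}\qquad\Big(\frac{\tilde a_{kj}^2}{\|\tilde a_k\|_2^2}\Big)_j .$$
All their entries are at most $1/s$. This follows from (1) and the inequality $\|b\|_\infty/\|b\|_1\le\|b\|_\infty^2/\|b\|_2^2$. Each vector is therefore a mixture of uniform distributions on sets of size $s$. By part (d), their product gives mass at least $h^3$ to $\Omega$. Equivalently,
$$h^3\|\tilde b_k\|_1\|\tilde a_k\|_2\le\sum_{(i,j)\in\Omega}|\tilde b_{ki}\tilde a_{kj}|\,\frac{|\tilde a_{kj}|}{\|\tilde a_k\|_2}.$$
Sum over $k$, apply Cauchy–Schwarz in $k$, and use (1):
$$h^3\sum_k\|\tilde b_k\|_1\|\tilde a_k\|_2\le\frac1{\sqrt s}\sum_{(i,j)\in\Omega}\nu_{ij}\sigma_{ij}.$$
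The same bound holds for $h^3\sum_k\|\tilde b_k\|_2\|\tilde a_k\|_1$. Part (c) now gives
$$\sum_k\tilde b_k^TA\tilde a_k\le\frac{2}{h^5\sqrt s}\sum_{(i,j)\in\Omega}\nu_{ij}\sigma_{ij}\le2h\sum_{(i,j)\in\Omega}\nu_{ij}\sigma_{ij}.$$
By Lemma A.2, $F\ge(1-104h)\ell(0)\ge(1-\delta)f(0)$. ∎

### A.6 Proof of Theorem 5.2

We first show that the deployed model can gain only if the check-outs are worse than no adapter. We then show that training cannot sustain such check-outs.

**Step 1: the mean margin.** Let $g=-\ell'(0)>0$, and choose $c>0$ with $\ell(c)\ge\ell(0)+1$. By convexity, for all real $m$,
$$\ell(m)-\ell(0)\ge-g\min(m,c)+(m-c)_+/c .$$
Fix a library and let $m=m_x(\Delta_S)$. Theorem 5.1, applied to the loss $(1-m/c)_+$, gives $\mathbb E\min(m,c)\le c\delta$. Since $m=\min(m,c)+(m-c)_+$,
$$\mathbb Em\le c\,(F-\ell(0))+c(1+gc)\delta. \tag{6}$$

Note that $\mathbb Em=\mathbb E_xm_x(\bar\Delta)$. Let $\Lambda$ be the Lipschitz constant of $\ell'$. Then $f$ is convex and $(\Lambda/|\Omega|)$-smooth, and $\|\nabla f(0)\|_F^2=g^2/|\Omega|$. Jensen's inequality gives $f(\bar\Delta)\le F$. Convexity and the co-coercivity inequality therefore yield
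$$f(\bar\Delta)\ge\ell(0)-g\,\mathbb Em,\qquad\frac{\|\nabla f(\bar\Delta)-\nabla f(0)\|_F^2}{\|\nabla f(0)\|_F^2}\le\frac{2\Lambda}{g^2}\big(F-\ell(0)+g\,\mathbb Em\big). \tag{7}$$

Let $F_t$ be the check-out loss at the start of round $t$. By (6), (7) and the triangle inequality, both claims of the theorem follow from
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(\mathbb EF_t-\ell(0)\big)\le8\ell(0)\delta. \tag{8}$$

**Step 2: one round.** Put $\lambda=\eta_t/r$ and $\tau_t=E\lambda G\le1/6$. Consider participant $n$ after $e$ local steps. Let $\Delta^{(e)}$ be its adapter, and let $Q^{(e)}=\frac1r\sum_{k\in S}(\|a_k\|_2^2+\|b_k\|_2^2)$. Since $\|\nabla f_n\|_F\le G$,
$$Q^{(e+1)}\le(1+\lambda^2G^2)Q^{(e)}-4\lambda\langle\nabla f_n(\Delta^{(e)}),\Delta^{(e)}\rangle. \tag{9}$$

Using $\|\Delta^{(e)}\|_F\le Q^{(e)}/2$, we get $Q^{(e+1)}\le(1+\lambda G)^2Q^{(e)}$. Thus $Q^{(e)}\le2Q^{(0)}$ throughout the round. Expanding the update gives
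$$\|\Delta^{(e+1)}-\Delta^{(e)}\|_F\le(\lambda G+\lambda^2G^2/2)\,Q^{(e)}\le4\lambda GQ^{(0)}.$$
By convexity,
$$\langle\nabla f_n(\Delta^{(e)}),\Delta^{(e)}\rangle\ge f_n(\Delta^{(e)})-\ell(0)\ge f_n(\Delta^{(0)})-\ell(0)-4e\lambda G^2Q^{(0)}.$$

Let $P_t$ be the expectation of $\frac1L\sum_k(\|a_k\|_2^2+\|b_k\|_2^2)$ at the start of round $t$. Sum (9) over $e$, average over the participants, and take expectations. This gives
$$P_{t+1}\le(1+8\tau_t^2)P_t-\frac{4\tau_t}{G}\big(\mathbb EF_t-\ell(0)\big). \tag{10}$$

**Step 3: many rounds.** Put $B=16\tau_0\ell(0)\delta/G$. Theorem 5.1 gives $F_t\ge(1-\delta)\ell(0)$, so (10) implies
$$P_{t+1}\le\Big(1+\frac1{4(t+1)}\Big)P_t+\frac{B}{4\sqrt{t+1}}.$$
By induction,
$$P_t\le B\sqrt t+P_0\prod_{l=1}^t\Big(1+\frac1{4l}\Big)=B\sqrt t+O(t^{1/4}).$$
Divide (10) by $\tau_t$ and sum by parts:
$$\frac4G\sum_{t<T}\big(\mathbb EF_t-\ell(0)\big)\le\Big(\frac1{\tau_0}+16\tau_0\Big)\sqrt T\,\max_{t\le T}P_t\le\frac{2BT}{\tau_0}+o(T).$$
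This proves (8). ∎

### A.7 Proof of Theorem 5.3

Take $A$ and $M$ from Lemma A.4 with $D=q+4K$. Then $M$ solves the task and has rank at most $2^{D+K}=2^{O(1/\epsilon^2)}$. By parts (b) and (c),
$$|\mathbb E_xm_x(ba^T)|\le\rho\,\|b\|_\infty\|a\|_\infty,\qquad\text{where }\rho=2h^{-5}d^{-1/2}. \tag{11}$$
Almost surely $M$ has no zero entry, and its signs agree with $A$ on $\Omega$. So (11) proves the discrepancy claim, using the uniform distribution on $\Omega$.

Next we remove the dependence on the sup norms. Let $w=ba^T$, and ignore its zero rows and columns. Put $e(i)=\lfloor\log_2|b_i|\rfloor$ and $e'(j)=\lfloor\log_2|a_j|\rfloor$. Let $w^{(l)}$ be the restriction of $w$ to the entries with $e(i)+e'(j)=l$. For independent uniform signs $(\xi_z)_{z\in\mathbb Z}$,
$$w^{(l)}_{ij}=2^l\,\mathbb E_\xi\Big[\big(2^{-e(i)}b_i\,\xi_{e(i)}\big)\big(2^{-e'(j)}a_j\,\xi_{l-e'(j)}\big)\Big].$$
Hence (11) gives $|\mathbb E_xm_x(w^{(l)})|\le4\rho\,2^l$.

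Fix $y>0$. The levels with $2^l\le y$ contribute at most $8\rho y$ to $|\mathbb E_xm_x(w)|$. On the other levels $|w_{ij}|>y$, so they contribute at most $\mathbb E_xm_x(w)^2/y$. Optimizing $y$ gives
$$|\mathbb E_xm_x(w)|\le6\sqrt{\rho\,\mathbb E_xm_x(w)^2}.$$

Now condition on $2r$ pairs as in Lemma A.2, and put $m=m_x(\Delta_S)$. Cauchy–Schwarz gives $|\mathbb Em|\le\frac3r\sqrt{2r\rho\,\mathbb E\sigma_x^2}$. Lemma A.1 gives $\mathbb Em^2\ge\mathbb E\sigma_x^2/(36r^2)$. Therefore
$$(\mathbb Em)^2\le\vartheta\,\mathbb Em^2,\qquad\text{where }\vartheta=648\,r\rho\le1296\,h^{11}.$$
By Jensen's inequality, this also holds without the conditioning. It follows that
$$F=1-2\,\mathbb Em+\mathbb Em^2\ge1-\vartheta .$$
If $F\le1$, then $\mathbb Em^2\le2\,\mathbb Em$, so $\mathbb Em\le2\vartheta$. In that case $f(\bar\Delta)\ge1-2\,\mathbb Em\ge1-4\vartheta$. Finally, $4\vartheta\le\delta$ for large $d$. ∎
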